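# Slab tails and depth determine the contraction rate of structurally sparse Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-and-slab priors prune a Bayesian neural network node by node. Gaussian, group lasso and group horseshoe slabs have all been proposed for the nodes that remain, but upper bounds alone cannot tell whether the choice affects the rate of learning. We determine that rate, up to logarithms, for networks with $L$ hidden layers and a smooth rectifier such as swish or GELU. For a slab with tail $\exp(-r^\kappa)$, the best rate over $\alpha$-Hölder functions of $p$ variables is
$$n^{-\alpha/(2\alpha+p^*)},\qquad p^*=\max\{p,(p+\kappa)/L\}.$$
We also find the rate over univariate Besov balls and for a step function, where the slabs differ polynomially at every fixed depth. The results hold for the exact and the variational posterior. The lower bound allows all polynomial widths and, for the exact posterior, includes fully connected Gaussian networks. The regularized horseshoe has the rate of the Gaussian slab, whereas the hierarchical group lasso is adaptively minimax with one hidden layer.

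## 1 Introduction

Removing whole nodes shrinks the weight matrices of a network, and with them the cost of prediction. A Bayesian neural network (BNN) can do this automatically if the incoming weights of each node receive a spike-and-slab prior. Jantre, Bhattacharya and Maiti developed this approach first with a Gaussian slab (SS-IG) [2], and then with group lasso (SS-GL) and regularized group horseshoe (SS-GHS) slabs [1]. They suggested that shrinkage slabs should contract faster when the target requires large weights. Their argument compares upper bounds, and these contain an approximation error whose size they left open.

Later theory does not separate the priors. Once the depth grows at least logarithmically, both Gaussian weights [3] and heavy-tailed weights [4] give nearly minimax rates. However, node selection is meant to give low latency, and the perceptron in [1] has two hidden layers.

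We settle the comparison at each fixed depth, for a class of activations containing the swish function used in [1]. The slab enters the rate through a single number, the exponent $\kappa$ of its tail. With one hidden layer, $\kappa$ is added to the input dimension. Further layers reduce the loss by an amount that we compute exactly, and for a target with a jump no fixed number of layers removes it.

### 1.1 Related Work

**Upper bounds.** Nearly minimax contraction for deep ReLU networks is proved in [3–6] at growing depth. Nguyen, Westerhout and Arbel [7] treat shallow ReLU networks with Student or rescaled Gaussian weights. They note that unit-variance Gaussian weights fail their sufficient condition.

**Tails and lower bounds.** The closest work is by Agapiou, Castillo and Egels [8]. They prove matching tail-dependent bounds for series priors, and upper bounds for shallow ReLU networks with fixed inner weights. They also relate tails to depth informally, using the fact that units become heavier-tailed with depth [12]. Coulson and Wells [9] show that a fixed-scale ReLU prior is not exactly minimax in the normal location model. Lower bounds by comparison of prior masses are due to Castillo [10], and the failure of Gaussian slabs for large normal means is shown in [11]. We are not aware of an earlier polynomial lower bound for BNN contraction that is caused by the weight prior and holds at all polynomial widths.

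**Approximation theory.** Smooth activations allow optimal frequentist rates at constant depth [15]. Our constructions combine ridge approximation [13], Poisson summation as in [14], and the exchange of weight size for depth as in [3].

### 1.2 Our Contributions

- We prove a lower bound over Besov balls for the posterior and for its predictive distribution, at every depth and input dimension (Theorem 1).
- We attain the bound adaptively on Hölder and Sobolev-type balls in every dimension, and on Besov balls in dimension one (Theorem 2). This gives the least depth at which each slab is minimax (Corollary 3).
- We show that one fixed step function separates the three tail types at every depth and in every dimension (Theorem 4).

## 2 Preliminaries

### 2.1 Bayesian Neural Networks

We observe $n$ independent copies of $(X,Y)\sim P_0$, where $X$ is uniform on $[0,1]^p$ and $Y\mid X\sim N(\eta_0(X),1)$. A network with widths $k_0=p,k_1,\dots,k_L,k_{L+1}=1$ is defined by
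$$h_0(x)=x,\qquad h_{l+1,j}(x)=\psi\big(w_{lj}\cdot(1,h_l(x))\big),\qquad \eta_\theta(x)=w_{L1}\cdot(1,h_L(x)).$$
Here $\theta=(w_{lj})$, and $P_\theta$ is the law of $(X,Y)$ with mean function $\eta_\theta$. The Hellinger distance is normalized by $2d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]^p$, and $|\cdot|$ for the Euclidean norm. Put $\Lambda=\log n$. Positive constants $c,C$ do not depend on $n$, and $n$ is always large. The relations $a\lesssim b$ and $a\lessapprox b$ mean $a\le Cb$ and $a\le\Lambda^Cb$.

### 2.2 Variational Inference

Let $\Pi$ be the joint prior of $\theta$ and the latent variables. For a family $\mathcal Q$, take a measurable choice of $\widehat Q\in\mathcal Q$ that maximizes
$$\mathrm{ELBO}(Q)=\int\log P_\theta^n\,dQ-d_{\rm KL}(Q,\Pi)$$
to within $1$, where $P_\theta^n$ is the likelihood. The variational posterior is the $\theta$-marginal of $\widehat Q$. Below, $\Pi^*$ denotes either this marginal or the exact posterior, and $P^*=\int P_\theta\,d\Pi^*$ is its predictive distribution.

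## 3 Structured Sparsity: Priors and Their Tails

**Prior:** Let
$$w_{lj}=z_{lj}\,\frac{\sigma_0}{\sqrt{m_l}}\,\tau_{lj}\,g_{lj},\qquad z_{lj}\sim{\rm Ber}(\lambda_l),\qquad g_{lj}\sim N(0,I),\qquad \lambda_L=1 .$$
The $z_{lj}$ and $g_{lj}$ are independent of each other and of the scales $\tau_{lj}$. A node is *active* if $z_{lj}=1$.

We set $m_0=1$ and $m_l=\max\{1,k_l\lambda_{l-1}\}$. For the inclusion probabilities prescribed by the theory in [1], all $m_l$ equal $1$. For $\lambda_l\equiv1$ we obtain the usual fan-in scaling of a fully connected network.

We consider five laws for the scales. Here $G(a,b)$ is the Gamma law with shape $a$ and rate $b$, and $C^+$ is the half-Cauchy law.

| Prior | Scale | $\kappa$ |
|---|---|---|
| SS-IG | $\tau_{lj}=1$ | 2 |
| SS-GHS | $\tau_{lj}^2=\dfrac{c_{\rm reg}^2\tilde\tau_{lj}^2\zeta^2}{c_{\rm reg}^2+\tilde\tau_{lj}^2\zeta^2}$, $\ \tilde\tau_{lj}\sim C^+(0,1)$, $\ \zeta\sim C^+(0,d_0)$, $\ c_{\rm reg}$ fixed | 2 |
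| SS-GL$_0$ | $\tau_{lj}^2\sim G(k_l/2+1,\,k_l/2+1)$ | 1 |
| SS-GL | $\tau_{lj}^2\mid\varsigma\sim G(k_l/2+1,\,\varsigma^2/2)$, $\ \varsigma^2\sim G(a_0,b_0)$ | 0 |
| SS-GHS$_n$ | SS-GHS with $c_{\rm reg}=n$ | 0 |

Local variables are independent given the global ones. SS-IG, SS-GHS and SS-GL are the priors compared in [1]. SS-GL$_0$ is the group lasso without its hyperprior, normalized so that $\mathbb E\tau_{lj}^2=1$.

At bounded fan-in, the slab probability of $\{|w|>r\}$ is $\exp(-\Theta(r^\kappa))$ for $\kappa=1,2$. For $\kappa=0$ it is at least $n^{-C}$ whenever $r\le n$.

**Variational family:** We use the family of [1]. Each squared half-Cauchy variable is written as the product of a Gamma and an inverse Gamma variable of shape $1/2$. These factors, or $\tau_{lj}^2$ and $\varsigma^2$ for the lasso, are the *latent scales*. Under $Q\in\mathcal Q$, the latent scales and the pairs $(z_{lj},w_{lj})$ are all independent. Each latent scale is log-normal, and
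$$z_{lj}\sim{\rm Ber}(\gamma_{lj}),\qquad w_{lj}\mid z_{lj}\sim(1-z_{lj})\delta_0+z_{lj}N\big(\mu_{lj},{\rm diag}(\sigma_{lj}^2)\big),\qquad\gamma_{L1}=1 .$$

## 4 Structurally Sparse BNNs: Theory

Fix $\alpha>0$ and $0<q\le\infty$ with $\alpha\ge p/q$. Let $\mathcal B$ be the unit ball of the Besov space $B^\alpha_{q,\infty}(\mathbb R^p)$, restricted to $[0,1]^p$. The case $q=\infty$ is the Hölder–Zygmund class. For $p=q=\alpha=1$ the space contains the functions of bounded variation. Define
$$\delta=\alpha-p\Big(\frac1q-\frac12\Big)_+,\qquad
\beta=\min\Big\{\frac\alpha p,\ \frac{L\alpha}{p+\kappa},\ \frac{L\delta}{\kappa}\Big\},\qquad
\epsilon_n=n^{-\beta/(2\beta+1)},\tag{1}$$
where $L\delta/0=\infty$. The minimax rate corresponds to $\beta=\alpha/p$. We use the following conditions.

- **A.1** The activation $\psi$ is real on $\mathbb R$, $\psi(0)=0$, and $\psi(u)-\max(u,0)\to0$ as $u\to\pm\infty$. It is holomorphic near $\Omega=\{u:|{\rm Im}\,u|\le(1+|{\rm Re}\,u|)/2\}$, and $|\psi''(u)|\lesssim e^{-c|{\rm Re}\,u|}$ on $\Omega$.
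- **A.2** The numbers $p,L,\sigma_0,a_0,b_0,d_0$ are fixed, and $k_l\le n^C$.
- **A.3** $\lambda_l\le\min\{1/2,1/k_{l+1}\}$ for $l<L$.
- **A.4** $p+1\le k_l\le C$ for $1\le l<L$, $\ k_L\ge n$, and $\lambda_l\ge n^{-C}$.

Both swish, $u/(1+e^{-u})$, and GELU, $u\Phi(u)$, satisfy A.1. Condition A.3 is the sparse regime of [1]. Condition A.4 describes an architecture that does not depend on $\alpha$ or $q$.

### 4.1 Exact contraction rates

**Theorem 1.** *Assume A.1, A.2 and $\beta<\alpha/p$. Let $\Pi^*$ be the exact posterior with arbitrary inclusion probabilities, or the variational posterior under A.3. There are $C$ and $\eta_0=\eta_{0,n}\in\mathcal B$ such that*
$$\mathbb E_0\,d_H(P^*,P_0)\ge\epsilon_n\Lambda^{-C}\qquad\text{and}\qquad\mathbb E_0\,\Pi^*\big(d_H(P_\theta,P_0)\le\epsilon_n\Lambda^{-C}\big)\to0 .$$

So the loss cannot be repaired by adding nodes or by averaging over the posterior. Taking SS-IG with $\lambda_l\equiv1$ gives a lower bound for fully connected Gaussian BNNs.

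**Theorem 2.** *Assume A.1–A.4, and let $p=1$ or $q\ge2$. For each of the five priors, the exact and the variational posterior satisfy*
$$\sup_{\eta_0\in\mathcal B}\mathbb E_0\int d_H^2(P_\theta,P_0)\,d\Pi^*\lessapprox\epsilon_n^2 .$$

The likelihood is not tempered and the network output is not clipped.

**Corollary 3.** *In the setting of Theorem 2,*
$$\epsilon_n\lessapprox\sup_{\eta_0\in\mathcal B}\mathbb E_0\,d_H(P^*,P_0)\lessapprox\epsilon_n .$$
*This rate is minimax up to logarithms if and only if*
$$L\ge\max\Big\{1+\frac\kappa p,\ \frac{\kappa\alpha}{p\delta}\Big\}.$$

For example, take $p=1$ and $\alpha=1/q\ge1$. Then SS-IG and SS-GHS need $L\ge4\alpha$, SS-GL$_0$ needs $L\ge2\alpha$, and SS-GL needs only $L=1$.

The function in Theorem 1 changes with $n$. The separation also occurs at a fixed target.

**Theorem 4.** *Assume A.1–A.4. Let $\eta_0(x)=\mathbf 1\{x_1>1/2\}$ and $\bar\epsilon_n=n^{-L/(2L+2\kappa)}$. Both posteriors satisfy*
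$$\mathbb E_0\int d_H^2(P_\theta,P_0)\,d\Pi^*\lessapprox\bar\epsilon_n^2 .$$
*If $\kappa\ge1$, then also $\mathbb E_0\Pi^*(d_H(P_\theta,P_0)\le\bar\epsilon_n\Lambda^{-C})\to0$ for some $C$.*

The table gives the exponent $r$ of the rate $n^{-r}$ at depths $L=1,2,3,4$.

| Target | SS-IG, SS-GHS | SS-GL$_0$ | SS-GL, SS-GHS$_n$ |
|---|---|---|---|
| $p=\alpha=1$, $q=\infty$ | $\frac15,\frac27,\frac13,\frac13$ | $\frac14,\frac13,\frac13,\frac13$ | $\frac13$ at every depth |
| $p=\alpha=q=1$ | $\frac16,\frac14,\frac3{10},\frac13$ | $\frac14,\frac13,\frac13,\frac13$ | $\frac13$ at every depth |
| Step function, any $p$ | $\frac16,\frac14,\frac3{10},\frac13$ | $\frac14,\frac13,\frac38,\frac25$ | $\frac12$ at every depth |

### 4.2 Discussion of theoretical derivations

The exponent has a simple explanation. Resolving scale $1/R$ throughout the cube takes about $R^p$ nodes of slope $R$, and a weight of size $R$ costs $R^\kappa$ in log prior probability. If each of the first $L-1$ layers amplifies the input by a factor $A$, the total weight cost becomes $A^\kappa+R^p(R/A^{L-1})^\kappa$. Its minimum over $A$ has order $R^{(p+\kappa)/L}$. A single sharp feature costs $R^{\kappa/L}$. The node count and these two costs give the three terms in (1).

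The lower bound must exclude every other mechanism, including cancellation between large output weights and the use of many random nodes. We do this by continuing the network to complex inputs. Outside an event of very small prior probability, it is close to a polynomial of logarithmic degree on each cell of side $1/R$, apart from a few steep nodes or a few exceptional cells. Such functions are almost orthogonal to a suitable sum of slightly narrower bumps.

For the upper bound, the main difficulty is SS-GL. Its weights have polynomial tails, so a sieve must contain exponentially large weights. We show that at such scales most nodes act as ReLU units, whose entropy does not depend on the size of the weights.

**Remark 5.** Two choices made in [1] for practical reasons determine the rate. The Gamma hyperprior, introduced to reduce sensitivity to $\varsigma$, moves the lasso from $\kappa=1$ to $\kappa=0$. The fixed $c_{\rm reg}$, introduced for numerical stability, gives the horseshoe $\kappa=2$.

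**Remark 6.** The proof for SS-GHS$_n$ also applies to a Gaussian slab with $\tau_{lj}\equiv n$. What matters is the prior cost of polynomially large weights.

## 5 Conclusion

At fixed depth, the slab changes the polynomial rate of a node-sparse BNN, and (1) gives the exchange between its tail and the number of layers. The loss is already present in the exact posterior. In the setting of Theorem 2, the mean-field approximation adds at most logarithmic factors to it.

## 6 Limitations and Future Work

We do not prove a matching upper bound when $p\ge2$ and $q<2$, and we have not optimized the logarithmic factors. The ReLU activation and the horseshoe with $c_{\rm reg}=\infty$ are not covered. The variational results concern near-global maximizers of the ELBO. Finally, $p$ is fixed, so the results do not explain the finite-sample advantage of SS-GHS on images reported in [1].

## Appendix A. Definitions and General Lemmas

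Integrating $\psi''$ shows that
$$|\psi'(u)|\lesssim1,\quad|{\rm Im}\,\psi(u)|\lesssim|{\rm Im}\,u|\quad(u\in\Omega),\qquad|\psi(u)-u_+|\lesssim e^{-c|u|}\quad(u\in\mathbb R).\tag{2}$$
Let $T(t)=2\Phi(t)-1$, which is bounded by $1$ and is 1-Lipschitz. Then
$$d_H^2(P_\theta,P_0)=\int\big(1-e^{-(\eta_\theta-\eta_0)^2/8}\big)dx\asymp\|T(\eta_\theta-\eta_0)\|^2.\tag{3}$$
Put $N=n^{1/(2\beta+1)}$, so that $\epsilon_n=N^{-\beta}$ and $n\epsilon_n^2=N$. We write $\Pi^*F$ for $\int F\,d\Pi^*$.

We use the following published facts.

**(F1) Besov spaces** [18]. Each $\eta_0\in\mathcal B$ has a compactly supported extension $f$ with bounded norm in both $B^\alpha_{q,\infty}$ and $B^\delta_{2,\infty}$. For $p=1$, its orthonormal Meyer wavelet coefficients at level $j$ have $\ell_q$ norm $O(2^{-j(\alpha+1/2-1/q)})$ and $\ell_2$ norm $O(2^{-j\delta})$. If $\chi$ is smooth and supported in $(0,1)^p$, and $R\ge1$, then a signed sum of $K$ distinct translates $\chi(Rx-i)$, $i\in\mathbb Z^p$, has $B^\alpha_{q,\infty}$ norm $O(R^{\alpha-p/q}K^{1/q})$.

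**(F2) Entropy** [20, 21]. ReLU networks of bounded depth with $W$ parameters have pseudo-dimension $O(W\log W)$. A $[-1,1]$-valued class of pseudo-dimension $V$ has an $L^2$ cover of radius $1/n$ and log-cardinality $O(V\Lambda)$.

**(F3) Remez and Markov inequalities** [22]. Let $P$ be a real polynomial of degree at most $d$, and let $I$ be an interval. If $|P|\le1$ on $I$ outside a set of measure $c|I|/d^2$, with $c$ a small absolute constant, then $\sup_I|P|\le2$. Also, $\sup_I|P'|\le2d^2\sup_I|P|/|I|$.

**Definition 7.** A *reference prior* $\Pi^\circ$ is obtained from $\Pi$ by replacing each $\lambda_l$, $l<L$, with a probability at most $2\lambda_l$, while keeping the slabs. We say that $\Pi^*$ has *budget* $\mathcal C\ge1$ if, for some reference prior,
$$\mathbb E_0\Big[\Pi^*\log(P_\theta^n/P_0^n)-d_{\rm KL}(\Pi^*,\Pi^\circ)\Big]\ge-\mathcal C .$$
The divergence here is between laws of $\theta$. For this $\Pi^\circ$, put
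$$\nu(A)=\inf_\phi\Big\{\mathbb E_0\phi+\int_A\mathbb E_\theta(1-\phi)\,d\Pi^\circ\Big\},$$
with the infimum over $\{0,1\}$-valued tests.

A likelihood ratio test attains the infimum. The set function $\nu$ is monotone and subadditive, and $\nu\le\Pi^\circ$.

**Lemma 8 (Test functions).** *Let $u\ne0$ and $r$ be functions on the cube, and let $0<d\lesssim\|u\|^2/\|u\|_\infty$. Then*
$$\nu\big\{|\langle T(\eta_\theta-r)-T(\eta_0-r),u\rangle|\ge d\big\}\le4\exp(-cnd^2/\|u\|^2).$$

**Proof.** Let $U=u(X)\,{\rm sign}(Y-r(X))$. Under $P_\theta$ it has mean $\langle T(\eta_\theta-r),u\rangle$ and second moment $\|u\|^2$, and it is bounded by $\|u\|_\infty$. Reject when the sample mean of $U$ differs from $\mathbb E_0U$ by at least $d/2$. Bernstein's inequality bounds both errors. ∎

The next lemma is a version of the change-of-measure argument in [16, 17].

**Lemma 9.** *Suppose that $\Pi^*$ has budget $\mathcal C$.*

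*(a) If $t\ge1$ and $\nu(A)\le e^{-t}$, then $\mathbb E_0\Pi^*(A)\le3\mathcal C/t$.*

*(b) If $F\ge0$ and $\nu(F>t)\le4e^{-t}$ for all $t\ge1$, then $\mathbb E_0\Pi^*F\lesssim\mathcal C$.*

**Proof.** Let $G\ge0$ depend on $\theta$ and the data. Apply the Donsker–Varadhan inequality to $G+\log(P_\theta^n/P_0^n)$, and then Jensen's inequality. This gives
$$\mathbb E_0\Pi^*G\le\mathcal C+\log\int\mathbb E_\theta e^G\,d\Pi^\circ .$$
For (a), take $G=t\mathbf 1_A(1-\phi)$ with $\phi$ the optimal test. The integral is at most $2$, so $\mathbb E_0\Pi^*(A)\le(\mathcal C+\log2)/t+e^{-t}$.

For (b), let $\phi_j$ be optimal for $A_j=\{2^j<F\le2^{j+1}\}$, and take $G=\sum_{j\ge0}2^{j-1}\mathbf 1_{A_j}(1-\phi_j)$. The integral is at most $1+4\sum_je^{-2^{j-1}}$. Moreover $F\le1+4G+\sum_j2^{j+1}\phi_j$, and the last sum has bounded expectation. ∎

**Lemma 10.** *Consider real functions on a cube of side $h$ that extend holomorphically, with bound $n^C$, to the polydisc of radius $h$ about its centre. On the cube, each is within $n^{-3}$ of a polynomial of degree $O(\Lambda)$. The class has a uniform $n^{-2}$-net of log-cardinality $O(\Lambda^{p+1})$.*

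**Proof.** Rescale the polydisc to radius one. By Cauchy's estimates the Taylor coefficients are at most $n^C$, and the cube lies within radius $1/2$. Truncate at degree $O(\Lambda)$ in each variable, and round the $O(\Lambda^p)$ coefficients to multiples of $n^{-3}$. ∎

## Appendix B. Requisite Lemmas for Theorems 1, 2 and 4

For $\kappa=2$ the scales are bounded. For $\kappa=1$ we have $\mathbb Ee^{\tau_{lj}^2/2}=(1-1/(k_l+2))^{-(k_l+2)/2}\le2$. In both cases, given the global latent scales, the nodes are independent and each weight $w$ satisfies
$$\Pi^\circ(|w|>r)\lesssim e^{-cr^\kappa}.\tag{4}$$
Also, all weights are at most $\sigma_0n^2$ in absolute value, except with probability $e^{-3n}$.

**Lemma 11 (Analytic continuation).** *Assume A.1, A.2 and $\kappa\ge1$. Let $\Lambda^2\le t\le n$. With probability at least $1-e^{-t}$ under any reference prior, $\eta_\theta$ extends holomorphically, with bound $n^C$, to the tube*
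$$\mathcal T=[-1,2]^p+i[-y,y]^p,\qquad y=ct^{-L/\kappa}.$$

**Proof.** Put $y_l=(C_1t^{1/\kappa})^l\sqrt p\,y$ with $C_1$ large. We show by induction that, with high probability, the weights of the first $l$ layers are at most $\sigma_0n^2$, $h_l$ is holomorphic on $\mathcal T$, and $|{\rm Im}\,h_l|\le\sqrt{m_l}\,y_l$ there. This is clear for $l=0$. By (2), $h_l$ and its derivative will be bounded by $n^C$ at every stage.

Condition on the first $l$ layers, and let $Z_j=w_{lj}\cdot(1,h_l)$. For a fixed $u\in\mathcal T$,
$${\rm Im}\,Z_j(u)=z_{lj}\tau_{lj}\,g_j(u)\,\sigma_0|{\rm Im}\,h_l(u)|/\sqrt{m_l},$$
where the $g_j(u)$ are independent standard normal variables, independent of the indicators and scales.

Take a sufficiently fine net of $\mathcal T$ of polynomial size. Since $t\ge\Lambda^2$, standard tail bounds and a union bound show that, except with probability $Ce^{-2t}$, every point of the net satisfies
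$$\sum_jz_{lj}\lesssim m_{l+1}t,\quad\max_j\tau_{lj}\lesssim t^{1/\kappa-1/2},\quad\max_jg_j(u)^2\lesssim t,\quad\sum_jz_{lj}g_j(u)^2\lesssim m_{l+1}t .$$
We may also assume that the new weights are at most $\sigma_0n^2$. Then $Z$ is $n^C$-Lipschitz, while $y_l\ge n^{-C}$. Hence on all of $\mathcal T$,
$$\max_j|{\rm Im}\,Z_j|\lesssim t^{1/\kappa}y_l,\qquad|{\rm Im}\,Z|\lesssim\sqrt{m_{l+1}}\,t^{1/\kappa}y_l .$$
For $l<L$ and small $c$, the first quantity is at most $1/2$. Thus $Z_j\in\Omega$, and (2) completes the induction. The output layer is affine with polynomially bounded weights. ∎

**Lemma 12 (Kullback–Leibler conditions).**

*(a) In the setting of Theorem 1, $\Pi^*$ has budget $n\|\eta_0\|^2+\Lambda^C$.*

*(b) Assume A.1–A.4. Let $\eta^\circ(x)=\sum_{i=1}^Sa_i\psi(v_i\cdot(1,x))$ with $1\le S\le n$, $|a_i|\lesssim1$ and $|v_i|\lesssim n$. Put $H=\sum_i|v_i|^\kappa$. Both posteriors have a budget*
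$$\mathcal C\lessapprox S+H^{1/L}+n\|\eta^\circ-\eta_0\|^2 .$$

**Proof.** We begin with (b).

*Step 1: spreading the weights over the layers.* If $L=1$, let $\theta^*$ represent $\eta^\circ$. Otherwise put $A=\max\{H^{1/(\kappa L)},\Lambda^2\}$, or $A=\Lambda^2$ when $\kappa=0$.

Give $p+1$ first-layer nodes the preactivations $A,A(1+x_1),\dots,A(1+x_p)$. In each of layers $2,\dots,L-1$, multiply these $p+1$ signals by $A$. By (2), layer $L-1$ outputs $A^{L-1}(1,1+x_1,\dots,1+x_p)$ with an error smaller than any power of $1/n$. The last hidden layer then forms $v_i\cdot(1,x)$ with weights of norm $O(|v_i|A^{1-L})$.

The resulting $\theta^*$ has $S+O(1)$ active nodes, and $\|\eta_{\theta^*}-\eta^\circ\|_\infty\le1/n$. For $\kappa\ge1$ its hidden nodes satisfy
$$\sum|w_{lj}^*|^\kappa\lesssim A^\kappa+HA^{-\kappa(L-1)}\lessapprox1+H^{1/L}.\tag{5}$$
For $\kappa=0$ all its weights are $O(n)$.

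*Step 2: the scales of pruned nodes.* For $Q\in\mathcal Q$, let $D_{lj}$ be the divergence of the local latent scales of node $(l,j)$ from their conditional prior, averaged over the global ones. Let $Q^\flat$ and $\Pi^\flat$ be the laws obtained by deleting the local latent scales of pruned nodes. The chain rule gives
$$d_{\rm KL}(Q,\Pi)=d_{\rm KL}(Q^\flat,\Pi^\flat)+\sum_{l,j}(1-\gamma_{lj})D_{lj}.\tag{6}$$
With $y=be^\mu/a$, the divergence of the log-normal law $LN(\mu,s^2)$ from $G(a,b)$ is
$$\log\Gamma(a)-a\log a+a+a\big(ye^{s^2/2}-1-\log y\big)-\tfrac12\log(2\pi es^2).\tag{7}$$
Inverse Gamma variables are handled by taking reciprocals.

The minimum of (7) is attained at $s^2=1/a$ and $y=e^{-s^2/2}$. It equals the remainder in Stirling's formula, so it lies in $(0,1/(12a))$ and does not depend on $b$. Let $\rho_l\le1/3$ be the sum of these minima over the local latent scales of one node. Then $D_{lj}\ge\rho_l$. Put $\bar\rho=\sum_{l<L}k_{l+1}\rho_l$.

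Define $\Pi^\circ$ by multiplying the inclusion odds in layer $l$ by $e^{\rho_l}$. This is a reference prior. Its density with respect to $\Pi$ is $\exp(\sum_{l<L,j}\rho_lz_{lj})$ divided by a constant, which is at most $e^L$ by A.3. By (6) and data processing, the $\theta$-marginal $Q_\theta$ of every $Q\in\mathcal Q$ satisfies
$$d_{\rm KL}(Q,\Pi)\ge d_{\rm KL}(Q_\theta,\Pi^\circ)+\bar\rho-L.\tag{8}$$

*Step 3: a trial distribution.* Let $\iota=n^{-C_1}$ with $C_1$ large. Define $Q^\circ$ to activate exactly the nodes of $\theta^*$. The global latent scales and those of active nodes, including the output node, get log-variance $\iota$ and the following medians.

- For SS-GHS, all medians are $1$.
- For SS-GL$_0$, $\tau_{lj}^2=1+|w_{lj}^*|$ at hidden nodes and $\tau_{L1}^2=1$.
- For SS-GL, $\varsigma=1/n$ and $\tau_{lj}^2=(k_l+2)n^2$.
- For SS-GHS$_n$, the inverse Gamma factor of $\zeta^2$ is $n^2$ and all other medians are $1$.

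Let $\tau^*_{lj}$ be the scale at these medians. Pruned nodes get the minimizers of (7), computed at the global medians. Then $\sum(1-\gamma_{lj})D_{lj}\le\bar\rho+1$.

Output weights attached to pruned nodes do not affect $\eta_\theta$, since $\psi(0)=0$. Give them the law $N(0,\sigma_0^2\tau_{L1}^{*2})$. Give every other weight of an active node the law $N(w^*,\iota)$.

We now add up the contributions to $d_{\rm KL}(Q^{\circ\flat},\Pi^\flat)$.

- The indicators cost $O(S\Lambda)$, by A.3 and A.4.
- By (7), each retained latent scale costs $O(\Lambda)$. For hidden nodes under SS-GL$_0$ there is a further $O(|w_{lj}^*|)$.
- Each of the $O(S)$ concentrated weights costs $O(\Lambda+w^{*2}/\tau^{*2})$.
- Each remaining output weight costs $O(\sqrt\iota)$, because $\log\tau^2$ is 1-Lipschitz in the logarithm of each latent scale.

With (5), this gives $d_{\rm KL}(Q^{\circ\flat},\Pi^\flat)\lessapprox S+H^{1/L}$. Since $\psi$ is Lipschitz and $\theta^*$ is polynomially bounded, a large $C_1$ also ensures
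$$\mathbb E_0\int\log\frac{P_\theta^n}{P_0^n}\,dQ^\circ=-\frac n2\int\|\eta_\theta-\eta_0\|^2dQ^\circ\ge-n\|\eta_{\theta^*}-\eta_0\|^2-1 .$$
For the variational posterior, (8) and ${\rm ELBO}(\widehat Q)\ge{\rm ELBO}(Q^\circ)-1$ give
$$\Pi^*\log\frac{P_\theta^n}{P_0^n}-d_{\rm KL}(\Pi^*,\Pi^\circ)\ge\int\log\frac{P_\theta^n}{P_0^n}\,dQ^\circ-d_{\rm KL}(Q^{\circ\flat},\Pi^\flat)-L-2 .$$
The exact posterior satisfies the same inequality with $\Pi^\circ=\Pi$, because it maximizes the left side over all laws. Taking expectations proves (b).

*Step 4: part (a).* For the variational posterior, repeat Steps 2 and 3 with all hidden nodes pruned and $\eta_{\theta^*}=0$. Condition A.4 is then not used.

For the exact posterior, note that $\beta<\alpha/p$ forces $\kappa\ge1$. Apply Lemma 11 with $t=\Lambda^2$, and then Lemma 10 on $\Lambda^C$ cubes. This gives disjoint sets of functions $F_1,\dots,F_M$, each of uniform diameter at most $1/n$, with total prior mass at least $1/2$ and $\log M\lessapprox1$.

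Draw $\eta$ from the prior, and obtain $\eta'$ by redrawing $g_{L1}$. Given the other variables, $\eta$ and $\eta'$ are independent centred Gaussian functions with the same law. Hence $(\eta-\eta')/\sqrt2$ has the law of $\eta$, and by Jensen's inequality
$$\Pi(\|\eta\|_\infty\le1/n)\ge\sum_m\mathbb P(\eta,\eta'\in F_m)\ge\sum_m\Pi(F_m)^2\ge\frac1{4M}.$$
Use the prior conditioned on $\|\eta\|_\infty\le1/n$ as the trial distribution. ∎

## Appendix C. Lower Bound Proofs

If $\beta<\alpha/p$, at least one of the following cases holds. In each case $C_1$ is a large constant.

1. $\beta=L\delta/\kappa$, which forces $q<2$. Put $R=\lceil C_1N^{L/\kappa}\rceil$ and $J=1$.
2. $L=1$ and $\beta=\alpha/(p+\kappa)$. Put $R=\lceil C_1N^{1/(p+\kappa)}\rceil$ and $J=R^p$.
3. $L=2$, $p=1$, $\kappa=2$ and $\beta=2\alpha/3$. Put $R=\lceil C_1(N^2\Lambda)^{1/3}\rceil$ and $J=R$.

Indeed, $L\alpha/(p+\kappa)<\alpha/p$ means $(L-1)p<\kappa\le2$. Divide the cube into cells of side $1/R$, and let $\mathcal R$ be a fixed union of $J$ cells.

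**Lemma 13 (Prior mass condition).** *There is a family of at most $e^D$ pairs $(v,E)$, with $1\le D\lesssim J\Lambda^{p+1}$, in which $v$ is a function and $E\subset\mathcal R$ is a union of at most $J/\Lambda$ cells. With $\Pi^\circ$-probability at least $1-e^{-N}$, some pair satisfies $|\eta_\theta-v|\le1/n$ on $\mathcal R\setminus E$.*

**Proof.** *Case 1.* Apply Lemma 11 with $t=N$, and then Lemma 10. Take $E=\emptyset$.

*Case 2.* Call a node steep if its non-bias weights have $\ell_1$ norm above $R/2$. By (4), the probability of at least $J$ steep nodes is at most $(Ck_1e^{-cR^\kappa})^J\le e^{-2N}$.

Assume that there are fewer, and that all weights are at most $\sigma_0n^2$. The other nodes have preactivations in $\Omega$ on the polydisc of radius $1/R$ about each cell centre. Lemma 10 covers their sum with log-cardinality $O(J\Lambda^{p+1})$. The steep nodes have $O(J)$ parameters, and rounding these adds $O(J\Lambda)$. Again take $E=\emptyset$.

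*Case 3.* Write the first-layer outputs as $h_j(x)=\psi(w_jx+b_j)$. Except with probability $Ce^{-2N}$, the first-layer weights are at most $\sigma_0n^2$ and
$$\sum_jw_j^2\lesssim m_1N,\qquad\max_j|w_j|\lesssim\sqrt N=o(R).$$
Condition on such a first layer, and on all indicators and scales. Each second-layer preactivation $Z$ is holomorphic within distance $1/R$ of $[0,1]$. Its weights are independent centred Gaussians of variance $O(1/m_1)$.

Call a node *bad* for the cell with centre $x$ if its weights are at most $\sigma_0n^2$ and $Z(u)\notin\Omega$ for some $|u-x|\le1/R$. Let $M_x$ be the maximum of $|Z'|$ on this disc. At such a point $u$ we have $M_x/R\ge|{\rm Im}\,Z(u)|>(1+|{\rm Re}\,Z(u)|)/2$. Therefore
$$M_x>R/2,\qquad|Z(x)|\le3M_x/R.\tag{9}$$

Suppose that the node is bad at centres $x<y$ with $y-x\ge13/R$. We claim that some $u$ within distance $1/R$ of $[x,y]$ satisfies
$$|Z'(u)-Z'(x)|\ge R/8.\tag{10}$$
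Otherwise, $a=|Z'(x)|$ exceeds $3R/8$ by (9). Then $M_x,M_y\le4a/3$, and on $[x,y]$ the derivative $Z'$ has constant sign and modulus at least $2a/3$. It follows that
$$\frac{26a}{3R}\le|Z(y)-Z(x)|\le\frac{8a}R,$$
which is impossible.

Now suppose that the node is bad for at least $r\ge1$ cells. Select bad centres $x_1<\dots<x_s$ at spacing at least $13/R$, where $s=\lceil r/13\rceil$. By (9) and (10), there are $u_0$ within $1/R$ of $x_1$ and $u_k$ within $1/R$ of $[x_k,x_{k+1}]$ such that
$$|Z'(u_0)|+\sum_{k=1}^{s-1}|Z'(u_k)-Z'(x_k)|\ge sR/8.\tag{11}$$
For any such points, the same expression with $h_j$ in place of $Z$ is $O(|w_j|)$. To see this, note that $|h_j'(u_0)|\lesssim|w_j|$. Also, A.1 and $|w_j|\le R/2$ give
$$|h_j'(u_k)-h_j'(x_k)|\lesssim\int_{x_k}^{x_{k+1}}w_j^2e^{-c|w_jx+b_j|}dx,$$
and these integrals sum to $O(|w_j|)$.

Move each $u_k$ to a polynomially fine net of its allowed region, and replace each modulus in (11) by the largest of $\pm{\rm Re}$ and $\pm{\rm Im}$. We obtain one of at most $n^{Cs}$ linear forms in the weights of the node, and its value is at least $sR/16$. Each form is Gaussian with variance $O(\sum_jw_j^2/m_1)=O(N)$. Since $R^2/N\ge N^{1/3}$,
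$$\mathbb P(\text{the node is bad for at least }r\text{ cells})\le n^{Cs}e^{-cs^2R^2/N}\le e^{-c'rR^2/N}.$$

Let $M=\lceil R/\Lambda\rceil$. There are at most $k_2^M$ ways to distribute a count of $M$ among the nodes, and the nodes are independent. So the probability that $M$ or more cells have a bad node is at most $k_2^Me^{-c'MR^2/N}\le e^{-2N}$.

Let $E$ be the union of the cells with a bad node. There are at most $2^J$ choices of $E$. If all weights are at most $\sigma_0n^2$, Lemma 10 applies on every other cell. ∎

**Proof of Theorem 1.**

*Step 1: the true function.* Split each cell of $\mathcal R$ into $d^p$ subcubes, where $d=\lceil\Lambda^3\rceil$, and put $K=Jd^p$. Fix a smooth $\chi\ne0$ supported in $(0,1)^p$, with $0\le\chi\le1$. Let $\chi_1,\dots,\chi_K$ be its rescaled copies on the subcubes.

For signs $s_i$, let $f=b\sum_is_i\chi_i$, with $b$ chosen so that $\|f\|=\varepsilon:=\epsilon_n\Lambda^{-C_2}$. In all three cases,
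$$b\le b(dR)^{\alpha-p/q}K^{1/q}\asymp\varepsilon(dR)^\alpha(J/R^p)^{1/q-1/2}\lessapprox\varepsilon N^\beta .$$
By (F1), a large $C_2\ge1$ therefore gives $f\in\mathcal B$ and $b\le1$. Since $J\lessapprox N^{1-c}$, we also have
$$D=o(n\varepsilon^2),\qquad n\varepsilon^2\Lambda\le N,\qquad D/K\lesssim1/\Lambda .$$

For each pair in Lemma 13, put $u=T(v)\mathbf 1_{\mathcal R\setminus E}$. The $\chi_i$ have disjoint supports, so $\sum_ib^2\langle u,\chi_i\rangle^2\le\varepsilon^2\|u\|^2/K$. Choose the signs at random. By Hoeffding's inequality and a union bound, with probability at least $1-2/e$ every pair satisfies
$$|\langle u,f\rangle|\le\varepsilon\|u\|\sqrt{2(D+1)/K}\lesssim\varepsilon\|u\|/\sqrt\Lambda.\tag{12}$$
Fix such signs and set $\eta_0=f$. By Lemma 12(a), $\Pi^*$ has budget $2n\varepsilon^2$.

*Step 2: a second moment.* Let
$$V(\theta)=\langle T(\eta_\theta),f\rangle/\varepsilon^2,\qquad V_0=\langle T(f),f\rangle/\varepsilon^2 .$$
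Since $|f|\le1$, we have $V_0\in[1/2,1]$.

Both $f$ and a nonzero $f\mathbf 1_E$ satisfy $\|\cdot\|_1\lesssim\|\cdot\|^2/\|\cdot\|_\infty$. For these test functions Lemma 8 holds at every deviation, because the set in question is empty for deviations above $2\|\cdot\|_1$. Taking $r=0$ there gives $\nu(|V-V_0|\ge x)\le4e^{-cn\varepsilon^2x^2}$ for all $x>0$. Lemma 9(b), applied to $cn\varepsilon^2(V-V_0)^2$, yields
$$\mathbb E_0\Pi^*V^2\lesssim1.\tag{13}$$

*Step 3: the posterior misses $f$.* Let $A=\{|V|\ge1/4\}$. Suppose that $\theta\in A$ is approximated by the pair $(v,E)$. Then
$$\varepsilon^2V(\theta)=\langle T(\eta_\theta),f\mathbf 1_E\rangle+\langle u,f\rangle+O(\varepsilon/n),$$
so one of the two inner products has modulus at least $\varepsilon^2/10$.

If it is the first, use $\|f\mathbf 1_E\|^2\le\varepsilon^2/\Lambda$ to get $|\langle T(\eta_\theta)-T(f),f\mathbf 1_E\rangle|\ge\varepsilon^2/20$.

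If it is the second, (12) gives $\|u\|\gtrsim\varepsilon\sqrt\Lambda$. Hence
$$\langle T(\eta_\theta)-T(f),u\rangle\ge\|u\|^2-\|u\|/n-\varepsilon\|u\|\ge\|u\|^2/2 .$$

For either alternative, Lemma 8 gives the bound $4e^{-cn\varepsilon^2\Lambda}$. Summing over the pairs,
$$\nu(A)\le e^{-N}+8e^{D-cn\varepsilon^2\Lambda}\le e^{-c'n\varepsilon^2\Lambda}.$$
By Lemma 9(a), $\mathbb E_0\Pi^*(A)\lesssim1/\Lambda$. With (13) and the Cauchy–Schwarz inequality, this gives $\mathbb E_0\Pi^*V\le1/4+O(\Lambda^{-1/2})$.

*Step 4: Hellinger distance.* For any law $P$ with uniform $X$-marginal, the Cauchy–Schwarz inequality gives
$$\Big|\int f(x)\,{\rm sign}(y)\,d(P-P_0)\Big|\le\sqrt8\,\varepsilon\,d_H(P,P_0).$$
Taking $P=P_\theta$ shows that $d_H(P_\theta,P_0)>\varepsilon/12$ outside $A$. Taking $P=P^*$ shows that
$$\mathbb E_0\,d_H(P^*,P_0)\ge\varepsilon\,(V_0-\mathbb E_0\Pi^*V)/\sqrt8\ge\varepsilon/12 .\qquad∎$$

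## Appendix D. Upper Bound Proofs

**Lemma 14 (Approximation).** *Assume A.1, and let $p=1$ or $q\ge2$. For every $\eta_0\in\mathcal B$ there is $\eta^\circ$ as in Lemma 12(b) with*
$$\|\eta^\circ-\eta_0\|\lessapprox N^{-\beta},\qquad S\lessapprox N,\qquad H\lessapprox N^L .$$

**Proof.** Call an error *negligible* if it is $O(e^{-c\Lambda^2})$. Let $\varphi(u)=\psi(u+1)-2\psi(u)+\psi(u-1)$. An *atom* is $\varphi$ composed with an affine function, and it takes three nodes.

By A.1, $\varphi$ is holomorphic and decays exponentially in $|{\rm Im}\,u|\le1/2$, and $\int\varphi=1$. Its Fourier transform $\widehat\varphi$ is therefore real-analytic and $O(e^{-|\omega|/2})$. Choose $\omega_0>0$ with $|\widehat\varphi|\ge1/2$ on $[-\omega_0,\omega_0]$.

Put $\Delta=\Lambda^{-2}$. Poisson summation gives
$$\Delta\sum_ke^{i\omega k\Delta}\varphi(u-k\Delta)=\sum_m\widehat\varphi(\omega+2\pi m/\Delta)\,e^{i(\omega+2\pi m/\Delta)u}.$$
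Hence, uniformly in $u\in\mathbb R$ and $|\omega|\le\omega_0$,
$$e^{i\omega u}=\frac\Delta{\widehat\varphi(\omega)}\sum_ke^{i\omega k\Delta}\varphi(u-k\Delta)+\text{negligible}.\tag{14}$$
Let $f$ be the extension of $\eta_0$ from (F1).

*The case $p\ge2$, $q\ge2$.* Put $R=N^{\beta/\alpha}$. Restricting $\widehat f$ to $[-R,R]^p$ causes an $L^2$ error $O(R^{-\alpha})$, and $\int_{[-R,R]^p}|\widehat f|\lesssim R^{p/2}$.

Consider a frequency $\xi$ in this cube whose largest coordinate in modulus is the first; the other cases are symmetric. Write $\xi=\xi_1(1,t)$ with $t\in[-1,1]^{p-1}$. Interpolate $e^{i\xi\cdot x}$ in each coordinate of $t$ at $M=\lceil CR\rceil$ Chebyshev points. For $x\in[0,1]^p$ the error is $O(R^M/M!)$, which is negligible, and each Lebesgue constant is $O(\Lambda)$. Thus
$$e^{i\xi\cdot x}=\sum_m\ell_m(t)\,e^{i\xi_1e_m\cdot x}+\text{negligible},\qquad\sum_m|\ell_m(t)|\lessapprox1,$$
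with $O(R^{p-1})$ fixed directions $e_m\in[-1,1]^p$.

Apply (14) with $u=R\,e_m\cdot x/\omega_0$ and $\omega=\omega_0\xi_1/R$. The terms with $|k\Delta|>pR/\omega_0+\Lambda^2$ are negligible, and the other coefficients have total modulus $O(R)$.

Integrate against $(2\pi)^{-p}\widehat f$ and take real parts. We obtain $\lessapprox R^p$ atoms whose coefficients have total modulus $\lessapprox R^{p/2+1}\le R^p$. Replace an atom with coefficient $a$ by $\lceil|a|\rceil$ copies with equal coefficients. Now the coefficients are bounded, $|v_i|\lesssim R$, and by (1)
$$S\lessapprox R^p\le N,\qquad H\lessapprox R^{p+\kappa}\le N^L .$$

*The case $p=1$.* Choose a Meyer basis whose father and mother wavelets have Fourier transforms supported in $[-9,9]$ and of Gevrey class 2 [19]. Let $\Psi$ be either wavelet, and put $\vartheta=9/\omega_0$. Let $\widetilde\Psi$ have Fourier transform $\widehat\Psi(\xi)/\widehat\varphi(\xi/\vartheta)$. This quotient is again compactly supported and of Gevrey class 2. So $\Psi$ and $\widetilde\Psi$ are both $O(e^{-c\sqrt{|x|}})$.

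Integrating (14) gives, uniformly on $\mathbb R$,
$$\Psi(x)=\Delta\sum_{|k\Delta|\le\Lambda^4}\widetilde\Psi(k\Delta/\vartheta)\,\varphi(\vartheta x-k\Delta)+\text{negligible}.\tag{15}$$

Expand $f$ in terms $f_{jm}2^{j/2}\Psi(2^jx-m)$, $j\ge0$. Since $\alpha\ge1/q$, we have $2^{j/2}|f_{jm}|\lesssim1$. Discard the levels with $2^{j\delta}>N^\beta$, at an $L^2$ cost $O(N^{-\beta})$. On the remaining $O(\Lambda)$ levels, discard the terms with $|m|>2^j+\Lambda^4$, which are negligible on $[0,1]$.

If $2^{j\alpha}\le N^\beta$, keep all $M_j\lessapprox2^j$ remaining terms. Other levels occur only if $q<2$. There, keep the
$$M_j=\big\lfloor(N^\beta2^{-j\delta})^{1/(\alpha-\delta)}\big\rfloor$$
largest terms. Since $\alpha-\delta=1/q-1/2$, the $\ell_q$ bound in (F1) makes the error at such a level $O(2^{-j\delta}(M_j+1)^{-(\alpha-\delta)})=O(N^{-\beta})$.

On each of the two ranges, these bounds for $M_j$ and $M_j2^{j\kappa}$ are geometric in $j$. Evaluating them at $2^j=N^{\beta/\alpha}$ and $2^j=N^{\beta/\delta}$ gives
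$$M_j\lessapprox N^{\beta/\alpha}\le N,\qquad M_j2^{j\kappa}\lessapprox\max\{N^{\beta(1+\kappa)/\alpha},N^{\beta\kappa/\delta}\}\le N^L .$$
Replace each retained wavelet using (15). The coefficients are bounded, and nodes at level $j$ have $|v_i|\lesssim2^j+\Lambda^4$. Finally, $2^j\le N^{\beta/\delta}\le n$, because $\delta\ge1/2$ if $q\le2$ and $\delta=\alpha\ge\beta$ if $q\ge2$. ∎

**Lemma 15 (Sieve).** *Assume A.1–A.4, and let $1\le t\le n$. There is a set $\Theta_t$ with $\Pi^\circ(\Theta_t^c)\le e^{-t}$ such that $\{T(\eta_\theta-\eta_0):\theta\in\Theta_t\}$ has an $L^2$ cover of radius $O(1/n)$ and log-cardinality $O(t\Lambda^2)$.*

**Proof.** Each exceptional event below has probability at most $e^{-t}/4$. By A.3, we may assume that the last hidden layer has $O(t)$ active nodes. By A.4, $\eta_\theta$ then depends on $O(t)$ weights. For every prior except SS-GL, we may also assume that all weights are at most $n^C$. Rounding them proves the lemma.

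For SS-GL, we may assume that $\varsigma\ge e^{-Ct}$ and that all weights are at most $n^C/\varsigma$. Fix a large $C_3$. If $1/\varsigma\le n^{C_3}$, round as before. Otherwise put $u=\lceil\log(1/\varsigma)\rceil$. Then $C_3\Lambda\le u\lesssim t$, and all weights are at most $e^{2u}$.

Call an active node in the last hidden layer *soft* if its preactivation satisfies $|Z(x)|\le u^2$ on a set of measure greater than $n^{-3}$. Condition on $\varsigma$ and the earlier layers. Given $\tau$, the variable $Z(x)$ is Gaussian with standard deviation at least $\sigma_0\tau$, because of the bias. Moreover $\mathbb E(1/\tau\mid\varsigma)\lesssim\varsigma$. Therefore
$$\mathbb P(|Z(x)|\le u^2\mid\text{active})\lesssim u^2e^{-u}.$$
By Markov's inequality and A.3, the expected number of soft nodes is $O(n^3u^2e^{-u})$, which is at most $e^{-u/2}$. The nodes are conditionally independent, so $r$ or more are soft with probability at most $e^{-ur/2}$. We may thus assume that only $O(t/u)$ nodes are soft.

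Replace $\psi$ by the ReLU function at all other active nodes of that layer. By (2), this changes $\eta_\theta$ by $O(ne^{2u-cu^2})$, hence by at most $1/n$, outside a set of measure $O(n^{-2})$. So $T(\eta_\theta-\eta_0)$ changes by $O(1/n)$ in $L^2$.

Next round the weights of the earlier layers, and the incoming and outgoing weights of the soft nodes, to multiples of $e^{-Cu}$. This changes the function by at most $1/n$. There are $O(1+t/u)$ such weights, so there are $e^{O(t)}$ possible results.

For each result, the remaining class consists of a fixed function plus a one-hidden-layer ReLU network with $O(t)$ parameters acting on fixed features. Adding a fixed function and composing with the increasing map $T$ do not increase the pseudo-dimension. By (F2), the class has a cover of log-cardinality $O(t\Lambda^2)$. Take the union over the $O(t)$ values of $u$. ∎

**Proof of Theorem 2.** Put $T_\theta=T(\eta_\theta-\eta_0)$ and $F=n\|T_\theta\|^2/(C_4\Lambda^2)$, with $C_4$ large. The set $\{F>t\}$ is empty for $t>n$.

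Let $1\le t\le n$. Each $\theta\in\Theta_t$ with $F>t$ has a centre $u$ in the cover of Lemma 15, which we may clip to $[-1,1]$. This centre satisfies
$$n\|u\|^2\ge C_4t\Lambda^2/2,\qquad\langle T_\theta,u\rangle\ge\|u\|^2/2 .$$
Lemma 8 with $r=\eta_0$ gives
$$\nu(F>t)\le e^{-t}+4e^{Ct\Lambda^2-cC_4t\Lambda^2}\le4e^{-t}.$$
By Lemma 9(b) and (3), for any $\eta_0\in L^2$ and any budget $\mathcal C$,
$$\mathbb E_0\int d_H^2(P_\theta,P_0)\,d\Pi^*\lesssim\Lambda^2\,\mathcal C/n.\tag{16}$$
Lemmas 12(b) and 14 give $\mathcal C\lessapprox N+nN^{-2\beta}=2n\epsilon_n^2$, uniformly over $\mathcal B$. ∎

**Proof of Corollary 3.** The upper bound follows from Theorem 2 and the convexity of $d_H^2$. If $\beta<\alpha/p$, the lower bound is Theorem 1.

If $\beta=\alpha/p$, it is the classical minimax bound [23]. That bound applies because $\mathcal B$ contains a Hölder ball, on which $d_H$ is equivalent to the $L^2$ distance by (3). The condition on $L$ restates $\beta=\alpha/p$. ∎

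**Proof of Theorem 4.** Put $R=n^{L/(L+\kappa)}=\bar\epsilon_n^{-2}$ and
$$\eta^\circ(x)=\psi\big(R(x_1-\tfrac12)+1\big)-\psi\big(R(x_1-\tfrac12)\big).$$
By (2), $\|\eta^\circ-\eta_0\|^2\lesssim1/R$. Since $n/R=R^{\kappa/L}$, Lemma 12(b) gives the budget $\mathcal C=R^{\kappa/L}\Lambda^C$. The upper bound follows from (16).

Now let $\kappa\ge1$. Apply Lemma 11 with $t=\mathcal C\Lambda$, and then Lemma 9(a). Outside a set of expected $\Pi^*$-mass at most $3/\Lambda$, the function $\eta_\theta$ is holomorphic and bounded by $n^C$ on a tube of half-width $h\ge R^{-1}\Lambda^{-C}$.

Fix $x_2,\dots,x_p$. By Lemma 10, on the interval $I$ of length $h$ centred at $1/2$, $\eta_\theta$ is within $n^{-3}$ of a polynomial $P$ in $x_1$ of degree at most $d\asymp\Lambda$.

Suppose that $|P-\eta_0|\le1/4$ outside a subset of $I$ of measure $ch/d^2$. By (F3), $|P|\le5/2$ and $|P'|\le5d^2/h$ on $I$. However, there are points on the two sides of $1/2$, at most $4ch/d^2$ apart, at which the values of $P$ differ by at least $1/2$. This is impossible for small $c$.

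Hence $|\eta_\theta-\eta_0|\ge1/5$ on a set of measure at least $ch/d^2$ along every such line. By (3), $d_H^2(P_\theta,P_0)\gtrsim h/d^2\ge\bar\epsilon_n^2\Lambda^{-C}$. ∎
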